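\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}

\title{Short Convergence Proofs for Decentralized Conjugate Gradient and Memoryless BFGS Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained convergence proofs for the decentralized conjugate gradient (NDCG) and memoryless BFGS (DMBFGS) methods of Wang, Wu and Zhang. After one elementary lemma, each proof consists of adding two scalar inequalities. For DMBFGS we recover the linear convergence theorem on a larger stepsize range, and the iteration bound becomes linear instead of quadratic in the condition numbers of the objective and of the quasi-Newton matrices. For NDCG we obtain the nonconvex $\mathcal{O}(1/T)$ rate for every mixing matrix, on a stepsize range that contains the original one when the matrix is positive semidefinite. Some restriction of this kind is unavoidable: a two-node example shows that the original NDCG theorem is false as printed.
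\end{abstract}

\begin{keywords}
decentralized optimization, gradient tracking, conjugate gradient method, quasi-Newton method, potential function, linear convergence
\end{keywords}

\section{INTRODUCTION}
We study the problem
\begin{equation}\label{prob}
\min_{\m{z}\in\R^p}\;F(\m{z}):=\frac1n\sum_{i=1}^n f_i(\m{z}),
\end{equation}
in which the smooth function $f_i$ is held by node $i$ of a connected undirected network and only adjacent nodes can communicate.

Decentralized gradient descent with a constant stepsize solves only a penalized version of \eqref{prob} \cite{YLY}. Gradient tracking (GT) removes this bias \cite{Xu,QL,NOS}. Koloskova et al.\ \cite{KLS} show that the smallest eigenvalue of the mixing matrix affects the speed of GT. Sun et al.\ \cite{SDS} combine GT with local surrogate functions, and Zhang et al.\ \cite{ZLSL} combine it with quasi-Newton matrices.

Wang, Wu and Zhang \cite{WWZ} introduce two GT methods and state one main theorem for each. Their Theorem 2.8 gives an $\mathcal{O}(1/T)$ stationarity bound for NDCG on nonconvex problems. Their Theorem 2.14 gives linear convergence of DMBFGS on strongly convex problems. We treat both, with the following results.
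\begin{itemize}
\item[1.] For NDCG, no recursion for the consensus error is needed, because the definition of the search direction already bounds that error. This leads to Theorem~\ref{thm:cg}. We do not prove \cite[Theorem 2.8]{WWZ} word for word, since it is false (Proposition~\ref{prop:false}). Corollary~\ref{cor:cg} gives corrected forms of it.
\item[2.] For DMBFGS, the consensus and tracking errors can be merged into one number before anything is squared, and a polarization identity supplies the term that absorbs its growth. This leads to Theorem~\ref{thm:qn}, whose stepsize range involves no condition number. Corollary~\ref{cor:qn} deduces \cite[Theorem 2.14]{WWZ}, including its auxiliary matrix estimates.
\end{itemize}
Section~2 reviews the earlier proofs and then analyzes the two methods in turn. Section~3 concludes.

\subsection{Notation}
We follow \cite{WWZ}. Vectors $\m{x}_1,\dots,\m{x}_n\in\R^p$ are stacked into $\m{x}\in\R^{np}$, and $\bar{\m{x}}$ is their mean. Put $f(\m{x})=\sum_i f_i(\m{x}_i)$ and $\m{g}^t=\nabla f(\m{x}^t)$. The matrix $\m{M}=\frac1n\m{1}_n\m{1}_n\tr\otimes\m{I}_p$ is the orthogonal projection onto consensual vectors. Norms are Euclidean or spectral, $\|\m{x}\|_{\m{N}}^2=\m{x}\tr\m{N}\m{x}$, and $\rho(\cdot)$ is the spectral radius. For iterates $\m{x}^t$, trackers $\m{v}^t$ and directions $\m{d}^t$, we write
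\begin{gather*}
X_t=\|\m{x}^t-\m{M}\m{x}^t\|,\qquad Y_t=\|\m{v}^t-\m{M}\m{v}^t\|,\qquad D_t=\|\m{d}^t\|,\\
\m{h}^t=\m{1}_n\otimes\nabla F(\bar{\m{x}}^t)=\m{M}\nabla f(\m{M}\m{x}^t).
\end{gather*}

\section{ALGORITHMS AND CONVERGENCE RESULTS}
The following setting is common to both methods.

\begin{assum}\label{as1}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient, where $L>0$.
\end{assum}

\begin{defin}
A mixing matrix is a symmetric, nonnegative, doubly stochastic $\tilde{\m{W}}\in\R^{n\times n}$ that is positive exactly on the diagonal and on the edges of the network. We set $\m{W}=\tilde{\m{W}}\otimes\m{I}_p$ and
\[
\sigma=\|\m{W}-\m{M}\|,\qquad \delta=1-\sigma,\qquad \omega=\min\{1,\,1+\lambda_{\min}(\m{W})\}.
\]
\end{defin}

We have $\m{M}\m{W}=\m{W}\m{M}=\m{M}$ and $\|\m{W}\|=1$, and $\sigma<1$ by the Perron--Frobenius theorem. Also $\delta\le\omega\le1$, with $\omega=1$ exactly when $\m{W}\succeq\m{0}$. Both methods use the tracker
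\begin{equation}\label{track}
\m{v}^0=\m{g}^0,\qquad \m{v}^{t+1}=\m{W}(\m{v}^t+\m{g}^{t+1}-\m{g}^t),
\end{equation}
and both satisfy $\m{M}\m{x}^{t+1}=\m{M}(\m{x}^t+\alpha\m{d}^t)$ with a stepsize $\alpha>0$. We need three standard facts about such iterations.

\begin{lemma}\label{lem}
Under Assumption~\ref{as1}, for all $t\ge0$,
\begin{align}
\|\m{v}^t-\m{h}^t\|^2&\le L^2X_t^2+Y_t^2,\label{A}\\
Y_{t+1}&\le\sigma Y_t+\sigma L\|\m{x}^{t+1}-\m{x}^t\|,\label{B}\\
nF(\bar{\m{x}}^{t+1})&\le nF(\bar{\m{x}}^t)+\alpha\langle\m{h}^t,\m{d}^t\rangle+\tfrac12\alpha^2L\|\m{M}\m{d}^t\|^2.\label{C}
\end{align}
\end{lemma}
\begin{proof}
Induction on \eqref{track} gives $\m{M}\m{v}^t=\m{M}\m{g}^t$. So $\m{v}^t-\m{h}^t$ is the orthogonal sum of $\m{v}^t-\m{M}\m{v}^t$ and $\m{M}(\nabla f(\m{x}^t)-\nabla f(\m{M}\m{x}^t))$, which gives \eqref{A}. For \eqref{B}, apply $\m{I}-\m{M}$ to \eqref{track} and use $(\m{I}-\m{M})\m{W}=(\m{W}-\m{M})(\m{I}-\m{M})$. Finally, \eqref{C} is the quadratic upper bound for the $L$-smooth function $F$ along the step $\alpha\bar{\m{d}}^t$.
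\end{proof}

We square recursions by convexity:
\begin{equation}\label{conv}
((1-\theta)a+\theta b)^2\le(1-\theta)a^2+\theta b^2\qquad(0\le\theta\le1).
\end{equation}

\subsection{Review Of Earlier Proofs}
The analysis of NDCG in \cite{WWZ} uses three lemmas, an auxiliary nonlinear sequence and four parameters from Young's inequality. It combines three recursions, for the objective value, the consensus error and the tracking error. Later analyses of related methods by Wu and Wang \cite{WW25,WW26} keep the three recursions and the four parameters. The analysis of DMBFGS in \cite{WWZ} follows the linear-system approach of \cite{QL,ZLSL}. Five lemmas produce a $3\times3$ matrix, whose spectral radius is bounded by solving a system of inequalities, once in general and once for $\sigma=0$.

Several ingredients below are borrowed. The induction that bounds the conjugate direction is Dai's \cite{Dai}, as adapted in \cite{WWZ}; we run it with a fixed constant. The penalized objective $\Phi_t$ is taken from \cite{WWZ}, and its penalty goes back to \cite{YLY}. Charging the network errors to the length of the step is the strategy of \cite{SS,SDS}; see also \cite{WW25}. Keeping the negative step-length term by polarization is familiar from inexact gradient methods, for example \cite{PAGE}. A one-step contraction with a merged quadratic network error appears in \cite{Alg}, for GT without quasi-Newton matrices and with a stepsize that depends on the condition number. Our contribution is to reduce each analysis to two inequalities, through \eqref{cons} for NDCG and through \eqref{Erec} and \eqref{Drec} for DMBFGS.

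\subsection{Decentralized CG Method}
NDCG starts from any $\m{x}^0$ with $\m{d}^0=-\tilde{\m{v}}^0$, and combines \eqref{track} with
\begin{gather}
\tilde{\m{v}}^t=\m{v}^t+\tfrac1\alpha(\m{I}-\m{W})\m{x}^t,\qquad \m{x}^{t+1}=\m{x}^t+\alpha\m{d}^t,\label{cg}\\
\m{d}_i^{t+1}=-\tilde{\m{v}}_i^{t+1}+\beta_i^{t+1}\m{d}_i^t,\qquad
\beta_i^{t+1}=\frac{\langle\tilde{\m{v}}_i^{t+1},\m{g}_i^{t+1}-\m{g}_i^t\rangle}{\|\tilde{\m{v}}_i^t\|^2}.\notag
\end{gather}
We take $\beta_i^{t+1}=0$ when $\tilde{\m{v}}_i^t=\m{0}$.

\subsubsection{Convergence of NDCG}
Stationarity is measured by
\[
R_t=\|\tilde{\m{v}}^t\|^2+Y_t^2+L^2X_t^2,
\]
which controls the average gradient because $\m{M}\tilde{\m{v}}^t=\m{M}\m{g}^t$. Define
\[
\Phi_t=nF(\bar{\m{x}}^t)+\frac1{2\alpha}\|\m{x}^t\|_{\m{I}-\m{W}}^2,\qquad
Q_t=\Phi_t+\frac{2\alpha}{\omega\delta}Y_t^2\ \ge\ n\inf F.
\]

\begin{theorem}\label{thm:cg}
Let Assumption~\ref{as1} hold and let
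\begin{equation}\label{step}
0<\alpha L\le\omega\min\{\delta/6,\ 1/10\}.
\end{equation}
Then NDCG satisfies $Q_{t+1}\le Q_t-\frac{\alpha\omega}{52}R_t$. Hence $R_t\to0$ and, for all $T\ge1$,
\begin{equation}\label{rate}
\min_{0\le t<T}R_t\le\frac{52\,(Q_0-Q_T)}{\alpha\omega T}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\m{r}^t=\m{d}^t+\tilde{\m{v}}^t$. Then $\|\m{r}_i^t\|\le\frac\omega7\|\tilde{\m{v}}_i^t\|$ by induction. Indeed $\m{r}^0=\m{0}$, and $\m{r}_i^{t+1}=\beta_i^{t+1}\m{d}_i^t$ either vanishes or satisfies
\[
\|\m{r}_i^{t+1}\|\le\alpha L\frac{\|\m{d}_i^t\|^2}{\|\tilde{\m{v}}_i^t\|^2}\|\tilde{\m{v}}_i^{t+1}\|
\le\frac\omega{10}\Big(\frac87\Big)^2\|\tilde{\m{v}}_i^{t+1}\|\le\frac\omega7\|\tilde{\m{v}}_i^{t+1}\|.
\]
It follows that $\|\tilde{\m{v}}^t\|\le\frac76D_t$ and $\|\m{r}^t\|\le\frac\omega6D_t$.

By \eqref{cg}, $(\m{I}-\m{W})\m{x}^t=\alpha(\m{I}-\m{M})(\tilde{\m{v}}^t-\m{v}^t)$. The left side has norm at least $\delta X_t$, so
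\begin{equation}\label{cons}
LX_t\le\tfrac\omega6(\|\tilde{\m{v}}^t\|+Y_t).
\end{equation}
Since $(\frac76D_t+Y_t)^2\le2D_t^2+4Y_t^2$, \eqref{A} gives $\|\m{v}^t-\m{h}^t\|^2\le\frac{\omega^2}{18}D_t^2+\frac{10}9Y_t^2$.

Now add \eqref{C} to the expansion of $\frac1{2\alpha}\|\m{x}^t+\alpha\m{d}^t\|^2_{\m{I}-\m{W}}$. The matrices $\m{M}$ and $\m{I}-\m{W}$ act on orthogonal subspaces, so $\alpha L\m{M}+\m{I}-\m{W}\preceq(2-\omega)\m{I}$. Therefore
\begin{align}
\frac{\Phi_{t+1}-\Phi_t}{\alpha}
&\le\langle\m{h}^t-\m{v}^t+\tilde{\m{v}}^t,\m{d}^t\rangle+\Big(1-\frac\omega2\Big)D_t^2\notag\\
&=\langle\m{h}^t-\m{v}^t+\m{r}^t,\m{d}^t\rangle-\frac\omega2D_t^2
\le\|\m{v}^t-\m{h}^t\|D_t-\frac\omega3D_t^2\notag\\
&\le\frac3{2\omega}\|\m{v}^t-\m{h}^t\|^2-\frac\omega6D_t^2
\le\frac5{3\omega}Y_t^2-\frac\omega{12}D_t^2.\label{Phirec}
\end{align}
Next, \eqref{B} gives $Y_{t+1}\le(1-\delta)Y_t+\delta\cdot\frac\omega6D_t$. By \eqref{conv},
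\begin{equation}\label{Yrec}
\frac2{\omega\delta}(Y_{t+1}^2-Y_t^2)\le-\frac2\omega Y_t^2+\frac\omega{18}D_t^2.
\end{equation}
Adding \eqref{Phirec} and \eqref{Yrec}, we get
\[
\frac{Q_t-Q_{t+1}}\alpha\ge\frac\omega{36}D_t^2+\frac1{3\omega}Y_t^2
\ge\frac\omega{49}(\|\tilde{\m{v}}^t\|^2+Y_t^2)\ge\frac\omega{52}R_t,
\]
because $R_t\le\frac{19}{18}(\|\tilde{\m{v}}^t\|^2+Y_t^2)$ by \eqref{cons}. Summation over $t$ finishes the proof.
\end{proof}

\subsubsection{Comparison with the original NDCG theorem}
Put $P_t=\Phi_t/n+X_t^2+Y_t^2$. Theorem 2.8 of \cite{WWZ} asserts that the condition
\begin{equation}\label{oldstep}
0<\alpha<\min\left\{\frac{(1-\sigma^2)n}{32L^2},\ \frac{2(5-2\sqrt5)(1-\sigma^2)}{4n(5\sigma^2L^2+18-8\sqrt5)+5L},\ \frac{2\sqrt5-4}{5L}\right\}
\end{equation}
implies, for some $\gamma=\gamma(n,L,\sigma)>0$,
\begin{equation}\label{oldrate}
\min_{0\le t\le T}\{\|\tilde{\m{v}}^t\|^2+Y_t^2+X_t^2\}\le\frac{P_0-P_T}{\gamma\min\{\alpha,1\}T}.
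\end{equation}

\begin{corollary}\label{cor:cg}
Let Assumption~\ref{as1} hold.
\begin{itemize}
\item[(a)] If $\m{W}\succeq\m{0}$, then \eqref{oldstep} implies \eqref{step}.
\item[(b)] Under \eqref{step}, the bound \eqref{oldrate} holds with numerator $Q_0-Q_T$. It also holds with numerator $P_0-\inf F$.
\item[(c)] If $0<\alpha\le\omega\delta/(208\,n(1+L^2))$, then \eqref{oldrate} holds unchanged.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Here $\omega=1$. The third term of \eqref{oldstep} gives $\alpha L<1/10$, which suffices if $\sigma\le2/5$. Otherwise $n\ge2$. Since $5\sigma^2L^2+18-8\sqrt5\ge5\sigma^2L^2+\frac1{10}\ge\sqrt2\,\sigma L$, the second term gives $\alpha L\le1.1(1+\sigma)\delta/(5+11\sigma)\le\delta/6$.

(b) The quantity in braces in \eqref{oldrate} is at most $\max\{1,L^{-2}\}R_t$, and $\omega\ge\delta$. So \eqref{rate} gives the first claim. As $\frac{2\alpha}{\omega\delta}\le\frac1{3L}$, we have $Q_0-Q_T\le\max\{n,\frac1{3L}\}(P_0-\inf F)$, which gives the second.

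(c) Condition \eqref{step} holds, and $nP_t=Q_t+nX_t^2+cY_t^2$ with $c=n-\frac{2\alpha}{\omega\delta}\in[0,n]$. From $\m{x}^{t+1}=\m{W}\m{x}^t+\alpha(\m{r}^t-\m{v}^t)$ we get $X_{t+1}\le\sigma X_t+\alpha\sqrt{2R_t}$, and \eqref{B} gives $Y_{t+1}\le\sigma Y_t+\alpha L\sqrt{2R_t}$. By \eqref{conv} and Theorem~\ref{thm:cg},
\[
n(P_t-P_{t+1})\ge\Big(\frac{\alpha\omega}{52}-\frac{2n(1+L^2)\alpha^2}\delta\Big)R_t\ge\frac{\alpha\omega}{104}R_t .
\]
Sum over $t$ and argue as in (b).
\end{proof}

Neither the hypothesis in (a) nor the change of numerator in (b) can simply be dropped.

\begin{proposition}\label{prop:false}
There are instances satisfying Assumption~\ref{as1} and \eqref{oldstep} in which
\begin{itemize}
\item[(a)] $X_t\ge1$ for all $t$;
\item[(b)] $\m{W}\succ\m{0}$ and $P_1>P_0$.
\end{itemize}
In each of them \eqref{oldrate} fails, whatever $\gamma>0$ is.
\end{proposition}
\begin{proof}
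Take $n=2$, $p=1$, $f_2(z)=f_1(-z)$ and $\m{e}=(1,-1)\tr$. Let $\m{W}$ have diagonal entries $\frac{1+\lambda}2$ and off-diagonal entries $\frac{1-\lambda}2$, so that $\m{W}\m{e}=\lambda\m{e}$. If $\m{x}^0$ is a multiple of $\m{e}$, then by symmetry so are all vectors generated by NDCG.

(a) Let $\lambda=-\sigma$ with $\frac45\le\sigma<1$, and let $\alpha L=\delta^2/(2\sigma)$, which is at most $\delta/8$. The choice $\sigma=0.9$, $L=1/2$, $\alpha=1/90$ satisfies \eqref{oldstep}, whose right side then exceeds $0.017$. Put
\[
f_1'(z)=\delta/\alpha+L-L\max\{-1,\min\{z,1\}\}\qquad(|z|\le2),
\]
and extend $f_1'$ to an $L$-Lipschitz function with compact support. Then $f_1$ is bounded. Starting from $\m{x}^0=\m{e}$, we claim that
\[
\m{x}^t=(-1)^ta_t\m{e},\qquad\alpha\m{v}^t=(-1)^t\delta\m{e},\qquad\m{d}^t=-c_t\tilde{\m{v}}^t,
\]
with $1\le a_t\le2$ and $1\le c_t\le1+\delta/4$. This holds for $t=0$. Suppose it holds for $t$. Then $\alpha\tilde{\m{v}}^t=(-1)^tb_t\m{e}$ with $b_t=\delta+(1+\sigma)a_t\in[2,4]$, so
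\[
a_{t+1}=c_tb_t-a_t=\delta+\sigma a_t+(c_t-1)b_t\in[1,2].
\]
Hence $\m{g}^{t+1}-\m{g}^t=(-1)^t2L\m{e}$. Since $\sigma(\delta+2\alpha L)=\delta$, \eqref{track} gives the formula for $\m{v}^{t+1}$. Finally $c_{t+1}=1+2\alpha Lc_t/b_t\in[1,1+\delta/4]$. This proves the claim. Thus $X_t=\sqrt2\,a_t\ge1$, while $P_T$ stays bounded, so \eqref{oldrate} fails for large $T$.

(b) Let $\lambda=L=1/100$ and $\alpha=1$; the right side of \eqref{oldstep} exceeds $1.1$. Take $f_1(z)=\sin(Lz)/L$ and $\m{x}^0=\m{0}$. Then $F\equiv0$, $\m{v}^0=\m{e}$ and $\m{x}^1=-\m{e}$. So $P_1>X_1^2=2=P_0$, and the right side of \eqref{oldrate} is negative for $T=1$.
\end{proof}

\begin{remark}
Two points about NDCG deserve mention.
\begin{itemize}
\item[(a)] The examples correspond to two gaps in \cite{WWZ}. The proof of Lemma 2.7 there uses $\|\cdot\|_{\m{I}-\m{W}}\le\|\cdot\|$, which requires $\m{W}\succeq\m{0}$. Also, \eqref{oldstep} does not give the required sign to the coefficient of $Y_t^2$ in the final descent estimate.
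\item[(b)] In the first example $\omega=\delta$, so \eqref{step} reads $\alpha L\le\delta^2/6$, while convergence fails at $\alpha L=\delta^2/(2\sigma)$. On these networks \eqref{step} is sharp up to a factor of $4$.
\end{itemize}
\end{remark}

\subsection{Decentralized Memoryless BFGS Method}
DMBFGS starts from any $\m{x}^0$ and combines \eqref{track} with
\begin{equation}\label{qn}
\m{x}^{t+1}=\m{W}(\m{x}^t+\alpha\m{d}^t),\qquad\m{d}^t=-\m{H}^t\m{v}^t.
\end{equation}
Here $\m{H}^t$ is block diagonal, and its blocks are safeguarded memoryless BFGS matrices. Theorem 2.14 of \cite{WWZ} is stated for arbitrary matrices under the next two assumptions, and so is ours.

\begin{assum}\label{as2}
Each $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assum}

\begin{assum}\label{as3}
The matrices $\m{H}^t$ are symmetric, and $\psi\m{I}\preceq\m{H}^t\preceq\Psi\m{I}$ for constants $0<\psi\le\Psi$.
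\end{assum}

\subsubsection{Convergence of DMBFGS}
Let $\m{z}^*$ be the minimizer of $F$, and define
\[
\Delta_t=n(F(\bar{\m{x}}^t)-F(\m{z}^*)),\qquad E_t=Y_t+\frac{4L}\delta X_t,\qquad V_t=\Delta_t+\frac{2\alpha\Psi}\delta E_t^2.
\]
Strong convexity and smoothness give the usual bounds $2\mu\Delta_t\le\|\m{h}^t\|^2\le2L\Delta_t$.

\begin{theorem}\label{thm:qn}
Let Assumptions~\ref{as1}--\ref{as3} hold and let $0<\alpha L\Psi\le\delta^2/12$. Then DMBFGS satisfies $V_{t+1}\le(1-\alpha\psi\mu)V_t$, and
\begin{equation}\label{dist}
\sum_{i=1}^n\|\m{x}_i^t-\m{z}^*\|^2\le\max\Big\{\frac2\mu,\frac{\delta^3}{32\alpha\Psi L^2}\Big\}V_0\,(1-\alpha\psi\mu)^t.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{qn}, $\m{x}^{t+1}-\m{x}^t=(\m{W}-\m{I})(\m{x}^t-\m{M}\m{x}^t)+\alpha\m{W}\m{d}^t$. So \eqref{qn} and \eqref{B} give
\begin{equation}\label{XY}
X_{t+1}\le\sigma X_t+\sigma\alpha D_t,\qquad Y_{t+1}\le\sigma Y_t+\sigma L(2X_t+\alpha D_t).
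\end{equation}
Since $\sigma(1+\frac\delta2)\le1-\frac\delta2$ and $\sigma(1+\frac4\delta)\alpha L\le\frac{4\alpha L}\delta\le\frac\delta{3\Psi}$, these combine to $E_{t+1}\le(1-\frac\delta2)E_t+\frac\delta2\cdot\frac{2}{3\Psi}D_t$. By \eqref{conv},
\begin{equation}\label{Erec}
E_{t+1}^2\le\Big(1-\frac\delta2\Big)E_t^2+\frac{2\delta}{9\Psi^2}D_t^2.
\end{equation}
Polarization in the inner product of $\m{H}^t$ gives
\[
2\langle\m{h}^t,\m{d}^t\rangle=\|\m{v}^t-\m{h}^t\|_{\m{H}^t}^2-\|\m{h}^t\|_{\m{H}^t}^2-\|\m{v}^t\|_{\m{H}^t}^2 .
\]
Here $\|\m{h}^t\|_{\m{H}^t}^2\ge2\psi\mu\Delta_t$, and $\|\m{v}^t\|_{\m{H}^t}^2\ge D_t^2/\Psi$ because $(\m{H}^t)^2\preceq\Psi\m{H}^t$. With $\alpha L\Psi\le\frac1{12}$, \eqref{C} becomes
\begin{equation}\label{Drec}
\Delta_{t+1}\le(1-\alpha\psi\mu)\Delta_t+\frac{\alpha\Psi}2\|\m{v}^t-\m{h}^t\|^2-\frac{11\alpha}{24\Psi}D_t^2.
\end{equation}
Add $2\alpha\Psi/\delta$ times \eqref{Erec} to \eqref{Drec}. The terms in $D_t^2$ can be dropped since $\frac49<\frac{11}{24}$, and $\|\m{v}^t-\m{h}^t\|\le E_t$ by \eqref{A}. Hence
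\[
V_{t+1}\le(1-\alpha\psi\mu)\Delta_t+\Big(1-\frac\delta4\Big)\frac{2\alpha\Psi}\delta E_t^2\le(1-\alpha\psi\mu)V_t,
\]
as $\alpha\psi\mu\le\alpha\Psi L\le\delta/4$. The left side of \eqref{dist} equals $n\|\bar{\m{x}}^t-\m{z}^*\|^2+X_t^2$, which is at most $\frac2\mu\Delta_t+\frac{\delta^2}{16L^2}E_t^2$. This gives \eqref{dist}.
\end{proof}

\subsubsection{Comparison with the original DMBFGS theorem}
Let $\kappa_f=L/\mu$, $\kappa_H=\Psi/\psi$ and $\eta=1-\sigma^2$. Theorem 2.14 of \cite{WWZ} allows $0<\alpha\le\bar\alpha$ and states the rate $1-\bar\tau$, where
\begin{align*}
\bar\alpha&=\frac{\eta^2}{\sqrt{3916\,\kappa_f}\,L\Psi\kappa_H},&\bar\tau&=\frac{\eta^2}{3916\,\kappa_f^2\kappa_H^2}&&\text{in general},\\
\bar\alpha&=\frac1{15L\Psi\kappa_H},&\bar\tau&=\frac1{225\,\kappa_f\kappa_H^2}&&\text{if }\sigma=0.
\end{align*}
It also asserts that $\m{u}^t=(X_t^2,\Delta_t,Y_t^2)\tr$ satisfies $\m{u}^{t+1}\le\m{J}\m{u}^t$ entrywise, with $\rho(\m{J})\le1-\bar\tau$. Put $k=\alpha L\Psi$, $\tau=\alpha\psi\mu$ and $S(\m{u})=L^2u_1+2Lu_2+u_3$. The nonnegative matrix $\m{J}$ of \cite{WWZ} is then given by
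\[
\m{J}\m{u}=\begin{bmatrix}
(1-\frac\eta2)u_1+\frac{6\sigma^2k^2}{\eta L^2}S(\m{u})\\[3pt]
(1-\tau+3k\kappa_H\tau)u_2+\frac kL(\kappa_H+\frac32k)(L^2u_1+u_3)\\[3pt]
(1-\frac\eta2)u_3+\frac{16\sigma^2L^2}\eta u_1+\frac{12\sigma^2k^2}\eta S(\m{u})
\end{bmatrix}.
\]
Our convergence proof does not use $\m{J}$. We include part (b) below so that these auxiliary assertions are covered too.

\begin{corollary}\label{cor:qn}
Let Assumptions~\ref{as1}--\ref{as3} hold and let $0<\alpha\le\bar\alpha$, in either case above.
\begin{itemize}
\item[(a)] The bound \eqref{dist} holds, so $\sum_i\|\m{x}_i^t-\m{z}^*\|=\mathcal{O}((1-\tau/2)^t)$. If $\alpha=\bar\alpha$, then $\tau\ge15\bar\tau$.
\item[(b)] We have $\m{u}^{t+1}\le\m{J}\m{u}^t$ and $1-\tau\le\rho(\m{J})\le1-\tau/15$. In particular, $\sum_i\|\m{x}_i^t-\m{z}^*\|^2=\mathcal{O}(\rho(\m{J})^t)$, and $\rho(\m{J})\le1-\bar\tau$ if $\alpha=\bar\alpha$.
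\end{itemize}
\end{corollary}
\begin{proof}
(a) Since $\eta\le2\delta$ and $\sqrt{3916}>60$, we have $k\le\delta^2/15$ in both cases. So Theorem~\ref{thm:qn} applies, and $\sqrt{1-\tau}\le1-\tau/2$. The last claim follows by inserting $\bar\alpha$ in $\tau=k/(\kappa_f\kappa_H)$.

(b) By \eqref{A}, $D_t^2\le2\Psi^2(\|\m{v}^t-\m{h}^t\|^2+\|\m{h}^t\|^2)\le2\Psi^2S(\m{u}^t)$. Since $\sigma\le1-\frac\eta2$, \eqref{conv} gives $(\sigma a+b)^2\le(1-\frac\eta2)a^2+\frac2\eta b^2$ for $a,b\ge0$. Squaring \eqref{XY} in this way yields the first and third rows of $\m{u}^{t+1}\le\m{J}\m{u}^t$. The second row follows from \eqref{Drec} and \eqref{A}.

As $\m{J}$ is nonnegative, $\rho(\m{J})\ge J_{22}\ge1-\tau$. Moreover $\rho(\m{J})\le\max_j(\m{J}\m{w})_j/w_j$ for any positive $\m{w}$, since the right side is an induced norm of $\m{J}$. Take $\m{w}=(\eta^2/L^2,\,100K/L,\,64)\tr$ with $K=\kappa_f\kappa_H^2$. Then $S(\m{w})\le265K$. In both cases $\sigma^2k^2S(\m{w})\le\eta^4/14$ and $k\le k\kappa_H=\tau K\le1/15$. The three ratios are therefore at most
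\[
1-\frac\eta2+\frac{3\eta}7,\qquad1-\tau+\frac\tau5+\frac{11}{10}\cdot\frac{65}{100}\,\tau,\qquad1-\frac\eta2+\frac\eta4+\frac\eta{74}.
\]
Each is at most $1-\tau/15$, because $\tau\le k\le\eta$.
\end{proof}

\begin{remark}
Two points about DMBFGS deserve mention.
\begin{itemize}
\item[(a)] We read \cite[Theorem 2.14]{WWZ} as its proof requires. The matrix inequality is taken within the stepsize range. The bound $\rho(\m{J})\le1-\bar\tau$ refers to $\alpha=\bar\alpha$; it cannot hold for all smaller $\alpha$, since $\rho(\m{J})\ge1-\alpha\psi\mu$. The factor $\rho(\m{J})^t$ refers to the squared distance, which is the quantity estimated there. At $\alpha=\bar\alpha$, Corollary~\ref{cor:qn}(a) gives the stated rate $1-\bar\tau$ for the distance itself as well.
\item[(b)] With $\alpha=\delta^2/(12L\Psi)$, accuracy $\epsilon$ is reached in $\mathcal{O}(\kappa_f\kappa_H\delta^{-2}\log(1/\epsilon))$ iterations. The bound in \cite{WWZ} is $\mathcal{O}(\kappa_f^2\kappa_H^2\delta^{-2}\log(1/\epsilon))$ in general and $\mathcal{O}(\kappa_f\kappa_H^2\log(1/\epsilon))$ for $\sigma=0$.
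\end{itemize}
\end{remark}

\section{CONCLUSIONS}
The convergence of NDCG and of DMBFGS follows in each case from one descent inequality and one recursion for a network error. For DMBFGS this argument gives the theorem of \cite{WWZ} with larger stepsizes and a faster rate. For NDCG it gives the $\mathcal{O}(1/T)$ rate on the whole original stepsize range when the mixing matrix is positive semidefinite. For other mixing matrices the stepsize must account for the smallest eigenvalue, as Proposition~\ref{prop:false} shows.

\end{document}
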